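# The Generalized Hessian Matrix of Solutions to the Obstacle Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solutions of the obstacle problem $\Delta u=f\,1_{\{u>0\}}$, $u\ge0$, with $f$ positive and Hölder continuous, are $C^{1,1}$ functions. In every dimension $n\ge2$, we determine which sets of matrices occur as their generalized Hessian matrix at a free boundary point. Up to the value of $f$ at that point, such a set is either a single positive semidefinite matrix of trace one, or the convex hull of $\{zz^T\mid z\in Z,\ |z|\le1\}$, where $Z$ is a closed double cone invariant under the translations along some line. The set of limiting Hessian matrices is also calculated. All the cases are shown to occur with $f$ of class $C^\infty$. The construction also produces paraboloids as contact sets of blow-up limits with moving centers, as conjectured for $C^\infty$ data by Eberle, Shahgholian and Weiss.

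## 1. Introduction

Hiriart-Urruty, Strodiot and Nguyen [11] associate with a $C^{1,1}$ function $u$ its generalized Hessian matrix $\partial^2u(z_0)$, the convex hull of all limits of Hessian matrices at points tending to $z_0$. They motivate it by two kinds of functions: penalty terms $(g^+)^2$ and solutions of variational inequalities. They calculate $\partial^2u$ for the first kind and find a point or a segment. The second kind is not taken up again.

In this paper we ask which sets $\partial^2u(z_0)$ are produced by the model variational inequality, the obstacle problem
$$\Delta u=f\,1_{\{u>0\}},\qquad u\ge0\quad\text{in }\mathcal O\subset\mathbb R^n.\tag{1.1}$$
Here $u$ is the height of a membrane above an obstacle whose Laplacian is $-f$. We assume that $n\ge2$ and that $f$ is positive and locally Hölder continuous. For general Lipschitz mappings there is nothing to classify, since every nonempty compact convex set of matrices is a generalized Jacobian [2]. For (1.1) the answer is much more rigid. Unless $u$ is $C^2$ near the free boundary point $z_0$, the set $\partial^2u(z_0)/f(z_0)$ is determined by the cone $Z$ generated by the limits of normals to the free boundary. This cone must be a cylinder, and it obeys no other restriction, even for $f\in C^\infty$.

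At regular points of the free boundary the answer is a segment, by Caffarelli's theory [4, 5]. The question is thus about singular points. The closest earlier work is that of Eberle, Shahgholian and Weiss [8], who describe the cross-sections of the contact set near such points by means of blow-ups with moving centers. We use their approach, together with the classification of global solutions by Eberle, Figalli and Weiss [7], to calculate $\partial^2u$. These results restrict the blow-up limits, but do not say which limits, or which families of them, actually arise. In particular, it is conjectured in [8] that paraboloids arise for $C^\infty$ coefficients. Our construction proves this. It also allows one to prescribe the quadratic blow-up at the singular point, provided it has a nontrivial kernel, and an arbitrary closed set of axes in that kernel.

Sect. 2 contains the formulas for the limiting and generalized Hessian matrices (Thm. 2.1). In Sect. 3 we construct solutions with smooth $f$ realizing every case (Thm. 3.1) and deduce the classification (Cor. 3.1). The idea of hiding infinitely many pieces of the contact set in a flat perturbation of the data goes back to the planar examples of Schaeffer [14].

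## 2. The Generalized Hessian Matrix at a Free Boundary Point

A solution is a continuous function satisfying (1.1) in the sense of distributions. It is *global* if $\mathcal O=\mathbb R^n$ and $f\equiv1$. Its contact set is $\{u=0\}$ and its free boundary is $F=\mathcal O\cap\partial\{u>0\}$. Since $u$ is $C^2$ outside $F$, we fix $z_0\in F$ and normalize so that $f(z_0)=1$. The Hölder exponent of $f$ near $z_0$ is denoted by $\gamma\in\,]0,1[$.

Let $\mathcal A$ be the set of symmetric positive semidefinite matrices of trace one. For $A\in\mathcal A$, $|\nu|=1$ and $\bar z\in F$, we put
$$p_A(z)=\tfrac12\langle Az,z\rangle,\qquad h_\nu(z)=\tfrac12(\langle\nu,z\rangle^+)^2,\qquad u_{\bar z,r}(z)=\frac{u(\bar z+rz)}{r^2f(\bar z)}.$$

### 2.1. *Definitions and Known Properties*

We rely on four known properties. For the first three see [4, 5, 13] and, for Hölder continuous $f$, [3, 9, 12]. The fourth is [7, Thm. 1.1 and Rem. 2.5].

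(P$_1$). $u\in C^{1,1}(\mathcal O)$. If $z_k\in F$, $z_k\to z_0$ and $r_k\to0^+$, a subsequence of $u_{z_k,r_k}$ converges in $C^1_{\rm loc}$ to a global solution $U$ having $0$ on its free boundary. On any compact subset of the interior of $\{U=0\}$, the terms of this subsequence eventually vanish.

(P$_2$). For $\bar z\in F$, the functions $u_{\bar z,r}$ converge as $r\to0^+$, either to some $h_\nu$ or to some $p_A$. In the first case $\bar z$ is *regular*, with normal $\nu(\bar z)=\nu$. In the second it is *singular*, with matrix $A$. Near a regular point, $F$ is a $C^1$ hypersurface of regular points; $u$ vanishes on one side and is $C^2$ up to $F$ on the other.

(P$_3$). (Flatness theorem.) If the limit in (P$_1$) is $h_\nu$, then along that subsequence $z_k$ is eventually regular and $\nu(z_k)\to\nu$.

(P$_4$). A global solution whose contact set has empty interior is a quadratic polynomial. Otherwise the contact set is a half-space, an ellipsoid, a paraboloid, or a cylinder over an ellipsoid or a paraboloid.

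A contact set with nonempty interior determines the global solution, because the difference of two such solutions is harmonic and vanishes on an open set.

A limit $U$ as in (P$_1$) will be called a *profile* at $z_0$. The set of profiles is stable under the dilations $U\mapsto U(R\,\cdot)/R^2$ and under locally uniform limits. By the interior Schauder estimates, the convergence to $U$ is $C^2$ inside any ball on which the rescaled functions are positive, and in particular locally on $\{U>0\}$.

**Definition 2.1.** We denote by $\partial_B^2u(z_0)$ the set of limits of $\nabla^2u(z_k)$, where $z_k\to z_0$ and $u$ is twice differentiable at $z_k$. Its convex hull is $\partial^2u(z_0)$. We denote by $N$ the set of limits of $\pm\nu(z_k)$, where $z_k\to z_0$ and $z_k$ is regular, and we put $Z(z_0)=\{t\xi\mid t\in\mathbb R,\ \xi\in N\}$.

A *double cone* is a nonempty set stable under multiplication by all real numbers. For a closed double cone $Z$ we write
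$$S(Z)=\operatorname{conv}\{zz^T\mid z\in Z,\ |z|\le1\}.$$
This set determines $Z$: for a unit vector $\xi$, we have $\xi\xi^T\in S(Z)$ only if $\xi\in Z$.

**Example 2.1.** If $z_0$ is regular with normal $\nu$, then (P$_2$) gives $\partial^2_Bu(z_0)=\{0,\nu\nu^T\}$ and $\partial^2u(z_0)=S(\mathbb R\nu)$. This is the segment found for penalty terms in [11, Ex. 2.1].

### 2.2. *Examples Given by Ellipsoids and Paraboloids*

Let $V$ be a subspace of dimension $m\ge1$, let $y_1,\dots,y_m$ be orthonormal coordinates of the projection of $z$ on $V$, and let $a_1,\dots,a_m>0$. Put
$$\rho(t)=\prod_{i=1}^m\Big(\frac{a_i}{a_i+t}\Big)^{1/2},\qquad D(s)=\frac12\int_0^s\rho(t)\operatorname{diag}\Big(\frac1{a_i+t}\Big)dt,\tag{2.1}$$
where $D(s)$ is extended by zero on $V^\perp$. Then $\operatorname{tr}D(s)=1-\rho(s)$, so $D(\infty)$ is an element of $\mathcal A$ with range $V$. The next lemma and example belong to the classical potential theory of ellipsoids (cf. [6]).

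**Lemma 2.1.** *Every $A\in\mathcal A$ equals $D(\infty)$ for a positive definite matrix $a=\operatorname{diag}(a_i)$ on the range $V$ of $A$. This matrix is unique up to a positive factor.*

*Proof.* Let $A_1,\dots,A_m$ be the positive eigenvalues of $A$. The function
$$\Psi(a)=\int_0^\infty\Big[\prod_i(a_i+t)^{-1/2}-(1+t)^{-m/2}\Big]dt$$
is strictly convex on the open positive orthant. Its partial derivatives $-(a_1\cdots a_m)^{-1/2}D(\infty)_{ii}$ are homogeneous of degree $-m/2$. Hence $D(\infty)_{ii}=A_i$ for all $i$ exactly when a multiple of $a$ is a critical point of $\Psi(a)+\sum A_ia_i$.

This function is coercive, since $\Psi(a)\ge-2\max(1,a_1,\dots,a_m)^{1/2}$. Its $i$th derivative tends to $-\infty$ when $a_i\to0$ with $a$ bounded. It therefore has exactly one critical point. Finally, by (2.1), $A_i=A_l$ forces $a_i=a_l$, so the choice of eigenbasis is immaterial. □

Multiplying $a$ by a constant only reparametrizes the curve $s\mapsto(\rho(s),D(s))$, $0\le s\le\infty$. This curve thus depends on $A$ alone.

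**Example 2.2.** *Quadric solutions.* For $e\in V^\perp$, possibly zero, let
$$G(z,t)=\sum_i\frac{y_i^2}{a_i+t}-2\langle e,z\rangle-|e|^2t-1,\qquad U(z)=\frac14\int_0^\infty\rho(t)\,G(z,t)^+dt.$$
Note that $|\nabla G|^2=-4\,\partial_tG$. The function $U$ vanishes exactly on $\{G(\cdot,0)\le0\}$. Elsewhere $G(z,\cdot)$ has one positive root $s=s(z)$, and $\nabla s=4\nabla G/|\nabla G|^2$. Hence $\nabla U=\frac14\int_0^s\rho\,\nabla G\,dt$, and
$$\nabla^2U(z)=D(s)+\rho(s)\,\xi\xi^T,\qquad \xi=\frac{\nabla G(z,s)}{|\nabla G(z,s)|}.\tag{2.2}$$
This matrix has trace one and $U$ is $C^1$, so $U$ is a global solution. We call its translates *quadric solutions with axis $e$*. Two features will be used.

(a) For fixed $s\ge0$, as $z$ runs over $\{G(\cdot,s)=0\}$, the vectors $\pm\xi$ run over a dense subset of the unit sphere of $V+\mathbb Re$.

(b) $U(R\,\cdot)/R^2\to p_{D(\infty)}$ as $R\to\infty$. Indeed $s(Rz)\to\infty$ if $y\ne0$, so the Hessian matrices converge boundedly almost everywhere.

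By (P$_4$), every profile is some $p_{A'}$, some $h_\nu$, or a quadric solution.

### 2.3. *Calculation of $\partial^2u$ at a Singular Point*

**Theorem 2.1.** *Let $u$ solve (1.1) with $f$ positive and locally Hölder continuous, and let $z_0$ be a singular point with $f(z_0)=1$. Let $A$ be its matrix, $V$ the range of $A$, and $\rho$, $D$ the functions associated with $A$ by Lemma 2.1.*

(i) *If $N$ is empty, then $u$ is $C^2$ near $z_0$ and $\partial^2u(z_0)=\{A\}$.*

(ii) *Otherwise $V\ne\mathbb R^n$, the closed double cone $Z=Z(z_0)$ satisfies $Z+V=Z$, and*
$$\partial_B^2u(z_0)=\{0\}\cup\{D(s)+\rho(s)\,\xi\xi^T\mid 0\le s\le\infty,\ \xi\in N\},\tag{2.3}$$
$$\partial^2u(z_0)=S(Z).\tag{2.4}$$

In case (ii) the generalized second-order directional derivative of [11] is therefore
$$u^{00}(z_0;v,w)=\max_{\xi\in N}\,[\langle\xi,v\rangle\langle\xi,w\rangle]^+.$$
We first look at what the theorem says in low dimensions.

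**Example 2.3.** For $n=2$, the cone $Z$ is a line or the plane. Thus $\partial^2u(z_0)$ is a point, a segment $[0,\nu\nu^T]$, or the set of all positive semidefinite matrices of trace at most one. It is never two-dimensional.

**Example 2.4.** For $n=3$, the cone $Z$ is a line or a closed union of planes through a common line. The two planes $\{z_2z_3=0\}$ give the positive semidefinite matrices with $\operatorname{tr}M\le1$ and $M_{23}=0$. The union of the three coordinate planes is excluded.

The proof needs the fact that $A$ does not change when the center of the blow-up moves. The argument is Caffarelli's [5] (see also [8]); we give it in a form suited to Hölder data.

**Lemma 2.2.** *If $z_0$ is singular with matrix $A$ and $p_{A'}$ is a profile at $z_0$, then $A'=A$.*

*Proof.* Fix a unit vector $\eta$ and let $v_\pm=(\partial_\eta u)^\pm$. For $\bar z\in F$ near $z_0$, put
$$I_\pm(r)=\int_{B_r(\bar z)}\frac{|\nabla v_\pm|^2}{|z-\bar z|^{n-2}}\,dz,\qquad\Phi(\bar z,r)=r^{-4}I_+(r)I_-(r).$$
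The functions $v_\pm$ are Lipschitz and vanish at $\bar z$; in particular $I_\pm\le Cr^2$. On $\{v_\pm>0\}\subset\{u>0\}$ they satisfy $\Delta v_\pm=\pm\partial_\eta(f-f(\bar z))$. We test this equation with $v_\pm|z-\bar z|^{2-n}$ and integrate both sides by parts. For almost every $r$ this gives
$$I_\pm(r)\le r^{2-n}\int_{\partial B_r(\bar z)}\Big(v_\pm\partial_rv_\pm+\frac{n-2}{2r}v_\pm^2\Big)+Cr^{2+\gamma}.$$

Let $\kappa_\pm(\kappa_\pm+n-2)$, with $\kappa_\pm\ge0$, be the first Dirichlet eigenvalue of $\{v_\pm>0\}\cap\partial B_r(\bar z)$ rescaled to the unit sphere. As in [1], the last inequality yields
$$rI_\pm'\ge2\kappa_\pm(I_\pm-Cr^{2+\gamma}).$$
The Friedland–Hayman inequality [10] for disjoint open subsets of the sphere states that $\kappa_++\kappa_-\ge2$, with $\kappa=\infty$ for the empty set. Decreasing $\kappa_\pm$ until their sum is $2$, we obtain $\partial_r\Phi\ge-Cr^{\gamma-1}$, uniformly in $\bar z$.

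Suppose now that $u_{z_k,r_k}\to p_{A'}$. The Hessian matrices converge boundedly outside $\ker A'$, so $\Phi(z_k,r_k)\to c_n|A'\eta|^4$ with $c_n>0$. For fixed $R$ we have $\Phi(z_k,R)\to\Phi(z_0,R)$. Hence
$$c_n|A'\eta|^4\le\Phi(z_0,R)+CR^\gamma,$$
and letting $R\to0$ gives $|A'\eta|\le|A\eta|$. On an orthonormal eigenbasis of $A$ this implies $\langle A'\eta,\eta\rangle\le|A'\eta|\le\langle A\eta,\eta\rangle$. The traces are equal, so all these inequalities are equalities and $A'=A$. □

*Proof of Thm. 2.1.* (i) A ball contained in the contact set can touch $F$ only at regular points. If $N$ is empty, the contact set therefore has no interior points near $z_0$, and consists there of singular points. It has density zero at each of them, so it is a null set. Thus $\Delta u=f$ near $z_0$, and $u$ is $C^2$ there.

(ii) If $A$ were invertible, $z_0$ would be an isolated zero of $u$. Hence $V\ne\mathbb R^n$.

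*Step 1. The profiles.* By Lemma 2.2 the only polynomial profile is $p_A$. By (P$_3$), a profile $h_\nu$ has $\nu\in N$. A quadric profile $U$ has $D(\infty)=A$, by (b) and Lemma 2.2. It therefore has the subspace $V$ and the curve $(\rho,D)$ of the statement.

Let $e$ be the axis of $U$, and let $w$ be a free boundary point of $U$ with normal $\xi$. By the last assertion of (P$_1$), $w$ is a limit of free boundary points of the rescaled functions. So $U(w+\cdot)$ is a profile, and so is its blow-up $h_\xi$. Thus $\xi\in N$. Since $N$ is closed, (a) gives
$$V+\mathbb Re\subset Z.\tag{2.5}$$

*Step 2. Every $\nu\in N$ lies in $V+\mathbb Re$ for the axis $e$ of some quadric profile.* We may suppose that $\nu(z_k)\to\nu$, with $z_k\to z_0$ regular. Let $\|\cdot\|$ be the uniform norm on the unit ball, and put
$$c=\tfrac12\|p_A-h_\nu\|>0,\qquad\theta_k(r)=\|u_{z_k,r}-h_{\nu(z_k)}\|.$$
The function $\theta_k$ is continuous and $\theta_k(0^+)=0$. For each small fixed $R$, we have $\theta_k(R)\to\|u_{z_0,R}-h_\nu\|>c$. The smallest $r_k$ with $\theta_k(r_k)=c$ therefore exists for large $k$ and tends to zero.

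A corresponding profile $U$ satisfies $\|U-h_\nu\|=c$, so it is neither $p_A$ nor $h_\nu$. By Step 1, $0$ is a regular point of $U$; let $\xi$ be its normal. If $R_k\to0$ slowly enough, then $u_{z_k,R_kr_k}\to h_\xi$, and (P$_3$) gives $\xi=\nu$. Since $U\ne h_\nu$, the profile $U$ is a quadric solution, and $\nu\in V+\mathbb Re$.

Together with (2.5), this shows that $Z$ is the union of the spaces $V+\mathbb Re$ over all quadric profiles. In particular $Z+V=Z$.

*Step 3. The Hessian matrices.* The closed set $\partial_B^2u(z_0)$ contains $\nabla^2U(w)$ for every profile $U$ and every $w$ with $U(w)>0$. It also contains $0$, because regular points accumulate at $z_0$. By (2.2), (a) and Step 2, it contains the right-hand side of (2.3).

Conversely, let $z_k'\to z_0$ and $\nabla^2u(z_k')\to M$. After passing to a subsequence, one of three cases occurs.

- The $z_k'$ are interior to the contact set. Then $M=0$.
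- The $z_k'$ belong to $F$. As $u$ is twice differentiable there, they are singular, with matrices $\nabla^2u(z_k')/f(z_k')$. Hence $p_M$ is a profile, and $M=A=D(\infty)$.
- We have $u(z_k')>0$. Let $z_k$ be a nearest point of $F$ and $r_k=|z_k'-z_k|$. We may assume that $u_{z_k,r_k}\to U$ and $(z_k'-z_k)/r_k\to w$. The convergence is $C^2$ near $w$, so $M=\nabla^2U(w)$ and $\Delta U=1$ near $w$. Either $U=p_A$, or the contact set of $U$ is the closure of its interior, in which case $U(w)>0$. By Step 1 and (2.2), $M$ has the required form.

This proves (2.3). Finally, $D(s)$ is positive semidefinite, with trace $1-\rho(s)$ and range in $V\subset Z$. So the set (2.3) lies in $S(Z)$. It contains the generators $0$ and $\xi\xi^T$, $\xi\in N$, of $S(Z)$, and (2.4) follows. □

## 3. Solutions with a Prescribed Generalized Hessian Matrix

We now show that Thm. 2.1 lists all the restrictions on the pair $(A,Z)$.

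**Theorem 3.1.** *Let $A\in\mathcal A$ have range $V\ne\mathbb R^n$, and let $Z$ be a closed double cone with $Z+V=Z$. In a neighborhood of $0$ there exist a positive $C^\infty$ function $f$, with $f-1$ vanishing to infinite order at $0$, and a solution $u$ of (1.1), such that $0$ is singular with matrix $A$ and $Z(0)=Z$.*

*Moreover, every unit vector of $Z\cap V^\perp$ is the axis of a quadric profile at $0$.*

**Corollary 3.1.** *Let $n\ge2$. As $u$ ranges over the solutions of (1.1) with $f$ positive and locally Hölder continuous, and $z_0$ over their free boundary points, the sets $\partial^2u(z_0)/f(z_0)$ are exactly*

- *the singletons $\{A\}$ with $A\in\mathcal A$, and*
- *the sets $S(Z)$, where $Z$ is a closed double cone such that $Z+\mathbb R\nu=Z$ for some unit vector $\nu$.*

*Each of them occurs with $f\in C^\infty$.*

*Proof.* Necessity follows from Ex. 2.1 and Thm. 2.1. For sufficiency, take $u=p_A$ and $f\equiv1$ in the first case, and apply Thm. 3.1 with $A=\nu\nu^T$ in the second. □

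When $A$ has rank $n-1$ and $Z=\mathbb R^n$, the last assertion of Thm. 3.1 gives a profile whose contact set is a paraboloid. This is the conjecture of [8] mentioned in Sect. 1.

The contact set in Thm. 3.1 will contain a sequence of thin paraboloids, each pinched off by letting its width parameter $\beta$ decay to zero. A variable $\beta$ creates an error in the equation, and to get a smooth $f$ we remove this error to all orders. The correctors must be small compared with the paraboloid solution itself, so that the sum remains nonnegative.

### 3.1. *Correctors for a Thin Paraboloid*

Take $a$ from Lemma 2.1, scaled so that all $a_i\ge3$. For $y\in V$ with $|y|<1$, $|\ell|<2$ and $0<\beta<1$, put
$$G(t)=\sum_i\frac{y_i^2}{\beta a_i+t}-2\ell-t.$$
Let $\mathcal R$ be the set of those $(y,\ell,\beta)$ for which $G(-\beta)>0$. On $\mathcal R$, the function $G$ has exactly one root $s>-\beta$, and $s$ has the sign of $G(0)$. We put
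$$\sigma=s+2\beta,\qquad d=|y|+\sigma,$$
so that $\beta\le\sigma$ and $|s|\le\sigma$. The symbols $\lesssim$ and $\asymp$ will hide constants depending only on $n$, $a$, and the indices and orders of differentiation involved.

If $s\ge0$, the equation $G(s)=0$ gives $2\ell^-\le s\le|y|+2\ell^-$, where $\ell^-=\max(-\ell,0)$. If $s<0$, it gives $\ell>0$. Hence
$$d\asymp|y|+\ell^-+\beta\lesssim1.\tag{3.1}$$

For $j\ge0$ we define on $\mathcal R$ the analytic functions
$$U_j=c_j\int_0^s\rho(t/\beta)\,t^j\,G(t)^{j+1}dt,\qquad c_j=\frac1{4^{j+1}\,j!\,(j+1)!}.$$
Let $\bar U_0$ be equal to $U_0$ where $G(0)>0$, and to zero where $G(0)\le0$. Up to a translation, it is the solution of Ex. 2.2 with $\beta a$ in place of $a$ and $|e|=1$.

Write $\Delta'=\Delta_y+\partial_\ell^2$. Then
$$\Delta'U_0=1,\qquad\Delta'U_j=U_{j-1}\quad(j\ge1).\tag{3.2}$$
The first identity is the calculation leading to (2.2). For the second, the relations $|\nabla G|^2=-4\,\partial_tG$ and $\rho(t/\beta)\Delta'G=-4\,\partial_t[\rho(t/\beta)]$ give
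$$\rho(t/\beta)\,\Delta'(G^{j+1})=-4(j+1)\,\partial_t\big[\rho(t/\beta)G^j\big].$$
We multiply by $c_jt^j$ and integrate by parts. No boundary terms appear, since $j\ge1$ and $G(s)=0$.

**Lemma 3.1.** *Let $\vartheta=\beta\,\partial_\beta$ and let $\mu$ be a multi-index in $(y,\ell)$. On $\mathcal R$ we have*
$$|\partial^\mu\vartheta^ls|\lesssim\sigma\,d^{-|\mu|},\tag{3.3}$$
$$|\partial_\ell^q\vartheta^lU_j|\lesssim d^{\,2j-q}\,U_0\qquad\text{if }q+l\le2j,\tag{3.4}$$
$$|\partial^\mu\vartheta^lU_j|\lesssim\beta^{1/2}d^{\,2j-|\mu|}\qquad\text{if }l\ge1.\tag{3.5}$$
*Moreover, for all $|y|<1$, $|\ell|<2$ and $0<\beta<1$,*
$$|\bar U_0-p_A(y)|\lesssim\beta^{1/2}.\tag{3.6}$$

*Proof.* Fix a point of $\mathcal R$. We shall apply Cauchy's inequalities on the complex neighborhood
$$|\hat y-y|\le\varepsilon d,\qquad|\hat\ell-\ell|\le\varepsilon d,\qquad|\hat\beta-\beta|\le\varepsilon\beta,$$
where $\varepsilon$ is small and independent of the point. Hats denote values at $(\hat y,\hat\ell,\hat\beta)$.

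Since $G(s)=0$, we have
$$G(t)=(s-t)H(t),\qquad H(t)=1+\sum_i\frac{y_i^2}{(\beta a_i+t)(\beta a_i+s)}.$$
Also $\sigma\le\beta a_i+s\lesssim\sigma$. On the disc $|t-s|\le\sigma/4$ it follows that
$$\operatorname{Re}H\gtrsim d^2/\sigma^2,\qquad|\hat G-G|\lesssim\varepsilon d^2/\sigma.$$
By Rouché's theorem, $\hat G$ has exactly one root $\hat s$ in this disc. It depends holomorphically on the parameters and satisfies $|\hat s-s|\lesssim\varepsilon\sigma$. This proves (3.3).

For $0\le\tau\le1$ we have $\beta a_i+s\tau=\beta(a_i-2\tau)+\sigma\tau\asymp\beta+\sigma\tau$. Hence $\hat\beta a_i+\hat s\tau=(1+O(\varepsilon))(\beta a_i+s\tau)$, and
$$|\rho(\hat s\tau/\hat\beta)|\lesssim\rho(s\tau/\beta)\lesssim\Big(\frac\beta{\sigma\tau}\Big)^{1/2},\qquad\tau\,|\hat H(\hat s\tau)|\lesssim\frac{d^2}{\sigma^2}.\tag{3.7}$$
If $\hat y=y$, we also have $|\hat H(\hat s\tau)|\lesssim H(s\tau)$.

The substitution $t=s\tau$ gives $U_j=s^{2j+2}K_j$, where
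$$K_j=c_j\int_0^1\rho(s\tau/\beta)\,\tau^j(1-\tau)^{j+1}H(s\tau)^{j+1}d\tau.$$
By the preceding bounds, $|\hat K_j|\lesssim(d/\sigma)^{2j}K_0$ when $\hat y=y$. Therefore
$$|\partial_\ell^q\vartheta^lK_j|\lesssim d^{-q}(d/\sigma)^{2j}K_0.$$
When $q+l\le2j$, differentiating $s^{2j+2}$ leaves a factor $s^2$, so (3.3) gives $|\partial_\ell^q\vartheta^l(s^{2j+2})|\lesssim s^2\sigma^{2j}d^{-q}$. Leibniz' rule and $U_0=s^2K_0$ now yield (3.4).

Rescaling the variable of integration by $\beta$ instead gives
$$U_j=c_j\int_0^{s/\beta}\rho(t)\,t^j\Big(\sum_i\frac{y_i^2}{a_i+t}-2\beta\ell-\beta^2t\Big)^{j+1}dt.\tag{3.8}$$
Differentiating in $\beta$ and returning to the original variable, we find
$$\vartheta U_j=-2(j+1)c_j\int_0^s\rho(t/\beta)\,(tG(t))^j\,(\ell+t)\,dt.$$
On the complex neighborhood, at $t=\hat s\tau$, we have $|\hat\ell+t|\lesssim1$ and, by (3.7), $|t\hat G(t)|\lesssim d^2$. The integral is thus $O(d^{2j}(\beta\sigma)^{1/2})$ there, and (3.5) follows.

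Finally, $p_A(y)=\frac14\int_0^\infty\rho(t)\sum_iy_i^2(a_i+t)^{-1}dt$, while $s\le5$ and $\rho(t)\lesssim t^{-1/2}$. Comparison with (3.8) for $j=0$, with the positive part of the integrand, gives
$$|\bar U_0-p_A|\lesssim\beta\int_0^{5/\beta}t^{-1/2}dt+\int_{5/\beta}^\infty t^{-3/2}dt\lesssim\beta^{1/2}.\qquad\square$$

### 3.2. *Construction of the Solution*

*Proof of Thm. 3.1.* Write $z=(y,x)\in V\times V^\perp$, with $|y|<1$. Let $E$ be the set of unit vectors of $Z\cap V^\perp$. Then $Z$ is the union of $V$ and the spaces $V+\mathbb Re$, $e\in E$.

*Step 1. The geometry.* Choose open balls $Q_k=B_{r_k}(x_k)$ in $V^\perp$, with disjoint closures not containing $0$, such that $x_k\to0$, $r_k\to0$ and $r_k\le1/2$. Let $Q$ be their union.

If $E\ne\emptyset$, choose a sequence $e_k\in E$ whose set of cluster points is $E$, and put $\ell(x)=\langle e_k,x-x_k\rangle$ on $Q_k$. If $E=\emptyset$, choose any unit vectors $e_k\in V^\perp$ and put $\ell(x)=1+\langle e_k,x-x_k\rangle$. In both cases let
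$$\Lambda(x)=\frac1{r_k^2-|x-x_k|^2},\qquad\beta(x)=\exp(-\Lambda(x)),\qquad x\in Q_k.$$
Then $\Lambda\ge4$ and $\Lambda\ge1/\operatorname{dist}(x,V^\perp\setminus Q)$. The sublevel sets of $\Lambda$ are compact in $Q$. For $|\mu|\ge1$ we have $|\partial^\mu\Lambda|\lesssim\Lambda^{2|\mu|}$, uniformly in $k$.

Let $\Omega$ be the open set of the $(y,x)$ such that $x\in Q$ and $(y,\ell(x),\beta(x))\in\mathcal R$. We regard $s$ and $d$ as functions on $\Omega$.

*Step 2. A formal solution.* For a function $W(y,\ell,x)$, write $[W](y,x)=W(y,\ell(x),x)$. Over $Q_k$ we have
$$\Delta[W]=[\Delta'W+LW],\qquad L=2\langle e_k,\nabla_x\rangle\,\partial_\ell+\Delta_x,$$
and $L$ commutes with $\Delta'$. Regard $U_j$ as the function $U_j(y,\ell,\beta(x))$, and put $w_j=[(-L)^jU_j]$. By (3.2), the following sum telescopes:
$$\Delta(w_0+\dots+w_J)=1-[(-L)^{J+1}U_J].\tag{3.9}$$

For $j\ge1$, each term of $L^j$ has order $2j$, with at most $j$ derivatives in $\ell$ and at least one in $x$. The $x$-derivatives act through $\nabla_x=-(\nabla\Lambda)\,\vartheta$. Any power of $\Lambda$ is absorbed by a small power of $\beta$. So, with $\mu$ now a multi-index in $(y,x)$, (3.5) gives on $\Omega$
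$$|\partial^\mu w_j|\lesssim\beta^{2/5}d^{\,j-|\mu|}\quad(j\ge1),\qquad|\partial^\mu[L^{J+1}U_J]|\lesssim\beta^{2/5}d^{\,J-1-|\mu|},\tag{3.10}$$
while (3.4) gives
$$|w_j|\lesssim(\Lambda^4d)^j\,w_0.\tag{3.11}$$

*Step 3. Summation.* We sum the series by Borel's method. Fix $\chi\in C^\infty(\mathbb R;[0,1])$ equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. Put
$$\zeta=\big(1-\chi(\Lambda^5|y|)\big)\big(1-\chi(-\Lambda^5\ell)\big),\qquad\zeta_j=\zeta\,\chi(\Lambda/R_j),$$
where the numbers $R_j\ge1$ are to be chosen. By (3.1), $d\lesssim\Lambda^{-5}$ on the support of $\zeta$, and $d\gtrsim\Lambda^{-5}$ on the support of $1-\zeta$. Each derivative of $\zeta_j$ is bounded by a constant times a power of $\Lambda$, independently of $R_j$.

By (3.10) and (3.11), we can choose $R_j\uparrow\infty$ so fast that, for all $j\ge1$,
$$|\zeta_jw_j|\le2^{-j}\Lambda^{-1/2}w_0,\qquad|\partial^\mu(\zeta_jw_j)|\le2^{-j}\beta^{1/3}\min(d,1)^{j-|\mu|}\quad(|\mu|\le j).\tag{3.12}$$
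The sum $v=w_0+\sum_{j\ge1}\zeta_jw_j$ is locally finite, hence smooth on $\Omega$, and
$$|v-w_0|\le\Lambda^{-1/2}w_0\le\tfrac12w_0.\tag{3.13}$$

We claim that $g=\Delta v-1$ satisfies
$$|\partial^\mu g|\le C_{\mu,M}\,\beta^{1/3}d^M\quad\text{on }\Omega\tag{3.14}$$
for every $\mu$ and every integer $M\ge0$. Take $J=M+|\mu|+2$ and write
$$v=\sum_{j=0}^Jw_j-\sum_{j=1}^J(1-\zeta_j)w_j+\sum_{j>J}\zeta_jw_j.$$
The contribution of the first sum is controlled by (3.9) and (3.10), and that of the third by (3.12). On the support of the second, either $d\gtrsim\Lambda^{-5}$, or $\Lambda\le2R_J$ and hence $d\ge\beta\ge\exp(-2R_J)$. In both cases $1/d\le C_J\Lambda^5$. The missing powers of $d$ in (3.10), and the powers of $\Lambda$ coming from $\zeta_j$, are then absorbed by $\beta^{2/5-1/3}$. This proves (3.14).

*Step 4. The functions $f$ and $u$.* Define $f=1+\chi(2+2s/\beta)\,g$ on $\Omega$, and $f=1$ elsewhere. The cutoff equals $1$ for $s\ge0$ and vanishes for $s\le-\beta/2$, so $f$ is smooth over $Q$.

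Where the cutoff varies we have $\sigma\asymp\beta$. By (3.3), its derivatives of order $|\mu|$ are bounded by a constant times $d^{-|\mu|}$ times a power of $\Lambda$. With (3.14), this gives $|\partial^\mu(f-1)|\le C_\mu\beta^{1/4}$. All derivatives of $f-1$ thus tend uniformly to zero as $x$ approaches $\partial Q$. Hence $f$ is $C^\infty$, and $f-1$ vanishes to infinite order wherever $x\notin Q$. In particular $f>0$ near $0$.

Let $\phi=\beta G(0)=\sum_iy_i^2/a_i-2\beta\ell$ over $Q$, and define
$$u=\begin{cases}v&\text{if }x\in Q,\ \phi>0,\\0&\text{if }x\in Q,\ \phi\le0,\\p_A&\text{if }x\notin Q.\end{cases}$$
Over $Q_k$ we have
$$\tfrac12\nabla\phi=\big((y_i/a_i)_i,\ -\beta e_k-\ell\,\nabla\beta\big).\tag{3.15}$$
This does not vanish on $\{\phi=0\}$, since $y=0$ forces $\ell=0$ there. So $\{\phi=0\}=\{s=0\}$ is a smooth hypersurface. By (3.13) and $w_0=s^2K_0$, the function $v$ is positive where $\phi>0$, and it vanishes together with its gradient on this hypersurface. Thus $u$ solves (1.1) over $Q$.

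By (3.6) and (3.12),
$$|u-p_A|\lesssim\beta^{1/3}\quad\text{over }Q.\tag{3.16}$$
In particular $u$ is continuous. Given a test function $\varphi$, we test the equation for $u-p_A$ over $Q$ with $\varphi\,(1-\chi(\Lambda/R))$ and let $R\to\infty$. By (3.16), the terms containing derivatives of the cutoff tend to zero. We obtain
$$\Delta(u-p_A)=(f\,1_{\{u>0\}}-1)\,1_{\{x\in Q\}}.$$
For $x\notin Q$ and $y\ne0$ we have $f\,1_{\{u>0\}}=1$. So $u$ solves (1.1) in a full neighborhood of $0$.

*Step 5. The cone of normals.* By (3.16), every point $(0,x)$ with $x\notin Q$ is singular with matrix $A$; this includes the origin. The other free boundary points form the hypersurface $\{\phi=0\}$. They are regular, with normals parallel to (3.15).

On this hypersurface $|y|^2\asymp\beta\ell$. Hence, as $x\to0$,
$$|\ell\,\nabla\beta|\lesssim\ell\beta\Lambda^2\lesssim|y|\,\beta^{1/2}\Lambda^2=o(1)\,|\nabla\phi|.$$
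If $E\ne\emptyset$, the normal is therefore within $o(1)$ of $V+\mathbb Re_k\subset Z$. If $E=\emptyset$, then $\ell\ge1/2$, so that $\beta=o(|y|)$ as well, and the normal is within $o(1)$ of $V=Z$. In both cases $Z(0)\subset Z$.

Conversely, regular points accumulate at $0$, so $Z(0)$ is nonempty and $Z(0)+V=Z(0)$ by Thm. 2.1. If $E\ne\emptyset$, the normal at $(0,x_k)$ is $-e_k$, whence $E\subset Z(0)$. It follows that $Z(0)=Z$.

Finally, let $e\in E$, pass to a subsequence with $e_k\to e$, and put $\beta_k=\beta(x_k)$. Then $\beta(x_k+\beta_kx)/\beta_k\to1$ locally uniformly. The formula defining $\bar U_0$ is homogeneous of degree two in $(y,\ell,\beta)$. By (3.13), $u_{(0,x_k),\beta_k}$ therefore converges to the quadric solution with contact set $\{\sum_iy_i^2/a_i\le2\langle e,x\rangle\}$. □

**Remark 3.1.** Thms. 2.1 and 3.1 also classify the sets $\partial^2_Bu(z_0)$ at singular points with $f(z_0)=1$. Apart from the singletons, they are exactly the sets (2.3), where $A\in\mathcal A$ is any noninvertible matrix and $N$ is the set of unit vectors of any closed double cone invariant under the translations along the range of $A$.

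**Remark 3.2.** The construction relies on flat functions. Thm. 2.1 applies to analytic $f$, and in particular to $f\equiv1$, but we do not know which cones $Z$ occur in that case.
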